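\documentclass[10pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[On the Pass--Spektor theorem]{On the Pass--Spektor theorem for pairwise independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Pass and Spektor: for $N$ even and $p\geq 2$, the largest $p$-th absolute moment of a sum of $N$ pairwise independent Rademacher random variables is $N^{p-1}$. We obtain the extremal vector by extending two independent draws from an urn to an exchangeable sequence. It is then pairwise independent by construction, so there are no weights to find and no marginals to compute. The same vector settles the $3$-wise independent case.

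\medskip

\noindent 2020 Classification: 60E15, 60G09
\end{abstract}

\maketitle

\section{Introduction}

Khintchine's inequality compares the moments of a sum of real numbers with random signs. Recall that a Rademacher random variable takes each of the values $1$ and $-1$ with probability $\frac12$. If $\eps_1,\ldots,\eps_N$ are mutually independent variables of this kind and $p\geq 2$, the inequality reads
\begin{equation}\label{khintchine}
\left(\EE\left|\sum_{i=1}^N a_i\eps_i\right|^p\right)^{1/p}\leq C(p)\,\|a\|_2,\qquad a\in\R^N,
\end{equation}
where $C(p)$ depends on $p$ alone. This note concerns the constant that is needed when only small groups of the signs are independent.

\begin{definition}
A \emph{Rademacher vector} is a random vector $\eps=(\eps_1,\ldots,\eps_N)$ with Rademacher coordinates. It is \emph{$k$-wise independent} if any $k$ or fewer of its coordinates are mutually independent; for $k=2$ we say \emph{pairwise independent}. A random sequence is \emph{exchangeable} if permuting its terms does not change its law.
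\end{definition}

Following Pass and Spektor \cite{PS1}, put
\begin{equation}\label{constant}
C(N,p,k)=\sup_{a,\,\eps}\left(\EE\left|\sum_{i=1}^N a_i\eps_i\right|^p\right)^{1/p},
\end{equation}
where $\|a\|_2=1$ and $\eps$ is a $k$-wise independent Rademacher vector. Write $C_e(N,p,k)$ for the same supremum over exchangeable $\eps$. The main result of \cite{PS1}, Theorem 2.1 there, evaluates the supremum over pairwise independent $\eps$ when the $a_i$ are equal, $N$ is even and $p\geq2$. The value is $N^{1/2-1/p}$. Thus, for $p>2$, pairwise independence is not enough for \eqref{khintchine}.

The theorem consists of an upper bound and an example attaining it. In \cite{PS1} the upper bound comes from a solution of a dual linear program. The later version \cite[Proposition 2.1]{PS2} replaces this by interpolation between $L_2$ and $L_\infty$. That argument takes one line, and we keep it.

The remaining work lies in the example. Both \cite{PS1} and \cite[Theorem 3.1]{PS2} start from the measure
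\begin{equation}\label{mixture}
P=\frac1N P_a+\frac{N-1}{N}P_b,
\end{equation}
where $P_a$ is uniform on the two constant sign vectors and $P_b$ is uniform on the sign vectors with sum zero. They evaluate the hypergeometric twofold marginals of $P_b$, check that the chosen weights turn these into $\frac14$, and then compute the $p$-th moment. One can instead match the first two binomial moments and apply a general lemma of Benjamini, Gurel-Gurevich and Peled \cite{BGP}; see \cite[Lemma 2.1]{PYY}. A third construction, by products of independent signs, is credited to a referee in \cite[Remark 3.3]{PS2}, and requires $N$ to be a power of $2$.

In this paper, we reverse the order of the construction. We begin with two independent terms and complete them to an exchangeable sequence, so that every other pair is independent by symmetry. This works for every even $N$, and needs no weights, no counting and no auxiliary lemma. The resulting law is still \eqref{mixture}, as it must be for an exchangeable example when $p>2$ (Remark \ref{equality}). Our contribution is the proof.

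Sequences which are either constant or a permutation are classical in the study of pairwise independence, and we claim no novelty for them. With three balls, the sequence $(B_i)$ below has the law of the nine-point example in Feller's book \cite{F}, made of the six orderings of three letters and the three constant triples. A random affine map of a finite field, the standard source of pairwise independent variables (see \cite{J}), is likewise either constant or bijective.

\section{The estimate on $C(N,p,2)$}

The following is Theorem 2.1 of \cite{PS1}, together with the extension to $k=3$ that is noted there.

\begin{theorem}[Pass and Spektor]\label{main}
Let $N$ be even, $p\geq2$, $k\in\{2,3\}$ and $a=(1,\ldots,1)\in\R^N$. Then
\begin{equation}\label{value}
\max_{\eps}\left(\EE\left|\sum_{i=1}^N a_i\eps_i\right|^p\right)^{1/p}=N^{1-1/p}=N^{1/2-1/p}\|a\|_2,
\end{equation}
where $\eps$ ranges over the $k$-wise independent Rademacher vectors. In particular, $C(N,p,k)\geq N^{1/2-1/p}$.
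\end{theorem}

\begin{proof}
Take an urn with $N$ distinct balls, half marked $1$ and half marked $-1$. Draw two balls $B_1,B_2$ uniformly and independently, that is, with replacement.
\begin{itemize}
\item If they are the same ball, let $B_3,\ldots,B_N$ be that ball too.
\item If not, let $B_3,\ldots,B_N$ be the remaining balls in uniformly random order.
\end{itemize}
Given the first case, the sequence $(B_1,\ldots,B_N)$ is constant; given the second, it is a uniformly random ordering of the urn. It is therefore exchangeable, and each pair $(B_i,B_j)$ with $i\neq j$ has the law of the independent pair $(B_1,B_2)$. So the marks on $B_1,\ldots,B_N$ form a pairwise independent Rademacher vector, which we call the \emph{urn vector}. Its sum is $\pm N$ in the first case and $0$ in the second.

The sum $S$ of any pairwise independent Rademacher vector satisfies $|S|\leq N$ and $\EE S^2=\sum_{i,j}\EE\eps_i\eps_j=N$. Hence
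\begin{equation}\label{bound}
\EE|S|^p\leq N^{p-2}\,\EE S^2=N^{p-1},
\end{equation}
with equality if $S$ takes only the values $0$ and $\pm N$. The urn vector thus attains the bound, which proves the theorem for $k=2$.

For $k=3$, it suffices to show that the urn vector $\eps$ is $3$-wise independent. The drawing rule ignores the marks, so $-\eps$ has the same law as $\eps$, and $\EE\eps_i\eps_j\eps_l=0$. For distinct $i,j,l$ and any signs $s,t,u$, it follows that
$$
\PP(\eps_i=s,\ \eps_j=t,\ \eps_l=u)=\tfrac18\,\EE\big[(1+s\eps_i)(1+t\eps_j)(1+u\eps_l)\big]=\tfrac18,
$$
since every nonconstant term in the expanded product has mean zero.
\end{proof}

As in \cite{PS2}, the bound \eqref{bound} extends to arbitrary coefficients. For even $N$, this also recovers the values of $C_e(N,4,2)$ and $C_e(N,4,3)$ given in \cite{PS1}.

\begin{corollary}
For $N$ even, $p\geq2$ and $k\in\{2,3\}$,
$$
C(N,p,k)=C_e(N,p,k)=N^{1/2-1/p}.
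$$
\end{corollary}

\begin{proof}
Let $\|a\|_2=1$, let $\eps$ be a pairwise independent Rademacher vector, and put $X=\sum_i a_i\eps_i$. Then $\EE X^2=1$, and $|X|\leq\sqrt N$ by the Cauchy--Schwarz inequality. Hence $\EE|X|^p\leq N^{p/2-1}$. The urn vector is exchangeable and $3$-wise independent, and it gives equality when every $a_i$ is $N^{-1/2}$.
\end{proof}

\begin{remark}\label{equality}
The description of the maximizers in \cite{PS1} and \cite[Proposition 3.2]{PS2} can be read off, for equal coefficients, from \eqref{bound}. Let $N$ be even and $p>2$. Since $|s|^p<N^{p-2}s^2$ for $0<|s|<N$, equality holds exactly when $S\in\{0,\pm N\}$ almost surely. The conditions $\EE S=0$ and $\EE S^2=N$ then force $\PP(S=N)=\PP(S=-N)=\frac1{2N}$. An exchangeable law on $\{-1,1\}^N$ is determined by the law of $S$, so the only exchangeable maximizer is \eqref{mixture}, and this is the law of the urn vector. The weight $\frac1N$, which our proof never uses, is the probability of drawing the same ball twice.
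\end{remark}

\begin{remark}
The statement in \cite{PS1} leaves $k$ unspecified, and its proof treats $k=2$. For even $N\geq4$ and $p>2$, formula \eqref{value} holds for no values other than $k=2,3$. If $k=1$, taking all signs equal gives $\EE|S|^p=N^p$. If $k\geq4$, then $\EE S^4=3N^2-2N<N^3$, whereas equality in \eqref{bound} would give $\EE S^4=N^3$ by Remark \ref{equality}. As the admissible laws form a compact set, the supremum of $\EE|S|^p$ is then strictly less than $N^{p-1}$.
\end{remark}

\begin{remark}
The urn also handles equal coefficients for odd $N\geq3$, with $p\geq2$ and $k\in\{2,3\}$. Now $1\leq S^2\leq N^2$, so the convexity of $t\mapsto t^{p/2}$ gives
$$
\EE|S|^p\leq 1+\frac{N^p-1}{N^2-1}\,\EE(S^2-1)=\frac{N^p+N}{N+1},
$$
with equality if $|S|$ takes only the values $1$ and $N$. The first $N$ coordinates of the urn vector of length $N+1$ have this property, so the bound is attained.
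\end{remark}

\end{document}
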